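\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Masked Scores Can Hold Tokens in Place:\\ An Exact Shape Law for Stable Configurations\\ of Causal Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
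Causal self-attention can keep tokens away from every eigenvector of its value matrix, as recent examples with two and three tokens show. We ask the inverse question: which configurations can it hold as stable equilibria? We answer it for all linearly independent configurations, in every dimension and for every real value matrix. The key is that stability can be tuned through the scores that the causal mask discards. These leave the attention map at the configuration unchanged, and in the generic case they control $\binom n2$ eigenvalues of the Jacobian of $n$ tokens. The result is an exact shape law. Write the token matrix as $X=FR$, with $F$ the Gram--Schmidt frame and $R$ upper triangular. A head with positive-definite values can hold $X$ if and only if $R^{-1}$ is positive above the diagonal, that is, every token has negative regression coefficients on its predecessors. A head with negative-definite values can hold $X$ if and only if $R$ itself is positive above the diagonal. Without symmetry, any independent configuration, any attention map and any simple positive value spectrum can be prescribed together. The positive-definite law is unchanged for discrete layers of any step size and for value matrices arbitrarily close to the identity. In dimension $d\ge4$, almost no configuration of at least $d+\sqrt{2d}+2$ tokens can be held with symmetric values. With additive position biases, the positive-definite law extends to sequences of every length in general position.
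\end{abstract}

\section{Introduction}\label{sec:intro}

Repeated attention layers tend to erase the differences between tokens \citep{dong}. A standard model of this effect treats the tokens as interacting particles on a sphere and depth as time \citep{geshkovski}. With a causal mask and the value matrix $V=I$, the tokens merge from almost every starting point, whatever the queries and keys. This was proved by \citet{kpr}, who conjectured that distinct positive value eigenvalues allow only two limit points, the ends of the top eigendirection.

\citet{yi} disproved that conjecture with a stable pair and a stable triple of tokens in the plane. The examples have two curious features. The value matrix is positive definite, so attention is attractive, yet no two tokens form an acute angle. And the score matrix of the triple is made to measure, which suggests that other configurations could be held if one knew how to choose it. We therefore reverse the usual order, and fix the tokens before the weights: \emph{which configurations can a causal attention head hold in place?}

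We say that a head \emph{holds} a configuration if that configuration is a hyperbolic sink, so that it attracts an open set of inputs. For $n\le d$ tokens in dimension $d$, almost every configuration is linearly independent, and for independent configurations we give a complete answer.

\paragraph{Stability comes from the masked scores.} Of the $n^2$ scores $S_{ij}=x_i^\T Ax_j$, the mask discards those with $i<j$. They have no influence on whether a configuration is at rest. They return as soon as it is perturbed: if token $k$ drifts towards $x_i$, its score for token $j$ acquires a multiple of $S_{ij}$. The masked scores are thus feedback gains that can be chosen without moving the equilibrium.
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{A criterion for every value matrix} (Theorem~\ref{thm:main}). For any real $V$, we determine the independent configurations that some score matrix holds. For a positive spectrum, one recipe stabilizes all of them: give every masked score the same large value.
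\item \textbf{A simple positive spectrum excludes nothing} (Corollary~\ref{cor:free}). If $V$ need not be symmetric, then the configuration, the attention map and such a spectrum can be chosen independently of each other.
\item \textbf{The Jacobian spectrum can be assigned} (Theorem~\ref{thm:poles}). Under an explicit nondegeneracy condition, the $\binom n2$ masked scores place $\binom n2$ eigenvalues anywhere, to any accuracy.
\end{itemize}

\paragraph{Symmetric values impose a shape.}
\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item \textbf{The shape law} (Theorem~\ref{thm:shape}). Let $X=FR$ be the Gram--Schmidt factorization of the tokens. Positive-definite values can hold $X$ exactly when $R^{-1}$ is positive above the diagonal, and negative-definite values exactly when $R$ is. For two tokens, attractive values hold the obtuse angles and repulsive values hold the acute ones.
\item \textbf{Order, cost and step size} (Corollaries~\ref{cor:order}, \ref{cor:identity} and~\ref{cor:steps}). Positive-definite values can hold an independent set of tokens in every order exactly when it is pairwise obtuse. Whatever they can hold, they can hold with $\|V-I\|\le\eps$, and the score norm required is of exact order $\log(1/\eps)$. The same shapes can be held by discrete layers, even without a skip connection.
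\item \textbf{Longer sequences} (Theorems~\ref{thm:null} and~\ref{thm:bias}). The configurations that can be held have positive measure for $n\le d$, and measure zero for $n\ge d+\sqrt{2d}+2$ when $d\ge4$. With position biases and positive-definite values, the first $d$ tokens must obey the shape law and the others can be put anywhere in general position.
\end{itemize}

\paragraph{Relation to earlier constructions.} The closest results are those of \citet{yi} and \citet{wu}. The off-axis sinks of \citet{yi} have rank two, and the phase law proved there concerns two tokens and diagonal scores. \citet{wu} construct causal equilibria of every rank from a defective value matrix, and note that they do not prove convergence to them. Our theorems give attracting configurations of every rank, and characterize those of full rank $n$.

\paragraph{Organization.} Section~\ref{sec:setting} linearizes the dynamics. Section~\ref{sec:masked} treats a given value matrix, and Section~\ref{sec:shape} derives the shape law. Section~\ref{sec:poles} covers spectrum assignment and discrete layers, Section~\ref{sec:long} longer sequences, and Section~\ref{sec:discussion} limitations and related work. Two algebraic arguments are deferred to the appendices.

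\section{Setting and three lemmas}\label{sec:setting}

A configuration is a matrix $X=[x_1\cdots x_n]$ of unit vectors in $\R^d$, $d\ge2$. We call it \emph{independent} if it has rank $n$. We write $G=X^\T X$, $E_k=\operatorname{span}(x_1,\dots,x_k)$ and $\Pp_x=I-xx^\T$. A head is a pair of real $d\times d$ matrices, the score matrix $A=Q^\T K$ and the value matrix $V$. It moves the tokens by
\begin{equation}\tag{CSA}\label{eq:csa}
\dot x_k=\Pp_{x_k}h_k,\qquad h_k=\sum_{j\le k}p_{kj}Vx_j,\qquad
p_{kj}=\frac{e^{S_{kj}}}{\sum_{l\le k}e^{S_{kl}}},\qquad S=X^\T AX .
\end{equation}
The scores $S_{ij}$ with $i<j$ are \emph{masked} and the others are \emph{visible}. The attention map $(p_{kj})$ is encoded by the positive ratios
\[
\rho_{kj}=p_{kj}/p_{kk}=e^{S_{kj}-S_{kk}},\qquad j\le k .
\]
The head \emph{holds} $X$ if $X$ is an equilibrium whose Jacobian on the product of spheres is Hurwitz, meaning that its spectrum lies in the open left half-plane. We say that $V$ \emph{can hold} $X$ if $(A,V)$ holds $X$ for some $A$. Definite matrices are always understood to be symmetric.

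If $X$ is independent, every $n\times n$ matrix $S$ occurs as its matrix of scores: take
\begin{equation}\label{eq:AfromS}
A=(X^+)^\T SX^+,\qquad X^+=G^{-1}X^\T .
\end{equation}

\begin{lemma}[Balance]\label{lem:balance}
A configuration is an equilibrium if and only if there are real numbers $\lambda_k$ with
\begin{equation}\tag{B}\label{eq:B}
V\Big(x_k+\sum_{j<k}\rho_{kj}x_j\Big)=\lambda_kx_k,\qquad k=1,\dots,n .
\end{equation}
In that case every $E_k$ is $V$-invariant, and the eigenvalues of $V$ on $E_k$ are the $\lambda_j$ with $j\le k$ and $x_j\notin E_{j-1}$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:B} is $h_k/p_{kk}$, and $\Pp_{x_k}h_k=0$ means that it is a multiple of $x_k$. By induction on $k$, \eqref{eq:B} gives $Vx_k\in\lambda_kx_k+E_{k-1}$.
\end{proof}

Let $\Lambda=\diag(\lambda_k)$, and let $M$ be the unit upper triangular matrix with $M_{jk}=\rho_{kj}$ for $j\le k$. Then \eqref{eq:B} reads
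\begin{equation}\label{eq:matrix}
VXM=X\Lambda,\qquad\text{or}\qquad VX=XW\quad\text{with}\quad W=\Lambda M^{-1}.
\end{equation}
The matrix $W$ is upper triangular with diagonal entries $\lambda_k$. We write $W_k$ for its leading block of size $k-1$, and $D_k=\diag(\rho_{k1},\dots,\rho_{k,k-1})$.

\begin{lemma}[Inner and outer eigenvalues]\label{lem:jac}
At an equilibrium the Jacobian is block lower triangular. Its $k$-th diagonal block acts on $v\in x_k^\perp$ by
\begin{equation}\label{eq:J}
J_kv=p_{kk}\,\Pp_{x_k}\Big[(V-\lambda_kI)v+\sum_{j<k}\rho_{kj}\,\phi_{kj}(v)\,Vx_j\Big],\qquad
\phi_{kj}(v)=v^\T A(x_j-x_k)-x_k^\T Av .
\end{equation}
The subspace $x_k^\perp\cap E_k$ is invariant under $J_k$; we call the eigenvalues on it \emph{inner}. The remaining, \emph{outer}, eigenvalues are $p_{kk}(\nu-\lambda_k)$, where $\nu$ runs over the spectrum of $V$ on $\R^d/E_k$. If $X$ is independent, the inner eigenvalues are those of $p_{kk}N_k$, where
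\begin{equation}\label{eq:N}
N_k=W_k-\lambda_kI+W_kD_k\Phi_k,\qquad
(\Phi_k)_{ji}=S_{ij}-S_{ik}-S_{ki}+G_{ik}(1+2S_{kk}-S_{kj})
\end{equation}
for $i,j<k$.
\end{lemma}

\begin{proof}
No token depends on a later one, which gives the triangular form. With its predecessors fixed, token $k$ at position $x$ has velocity
\[
p_{kk}(x)\,\Pp_xV\Big(x+\sum_{j<k}e^{x^\T A(x_j-x)}x_j\Big).
\]
The factor after $p_{kk}(x)$ vanishes at $x_k$, so only that factor needs to be differentiated. The exponent has derivative $\phi_{kj}$, and by \eqref{eq:B} the derivative of $\Pp_x$ contributes $-\lambda_kv$. This proves \eqref{eq:J}. Modulo $E_k$ it reduces to $J_kv=p_{kk}(V-\lambda_kI)v$. Since $x_k^\perp/(x_k^\perp\cap E_k)\cong\R^d/E_k$, the invariance and the outer eigenvalues follow.

For independent $X$, the vectors $v_i=\Pp_{x_k}x_i=x_i-G_{ik}x_k$, $i<k$, are a basis of $x_k^\perp\cap E_k$. By \eqref{eq:B},
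\[
(V-\lambda_kI)v_i=(V-\lambda_kI)x_i+G_{ik}\sum_{j<k}\rho_{kj}Vx_j .
\]
Expanding $\phi_{kj}(v_i)$ shows that $\phi_{kj}(v_i)+G_{ik}=(\Phi_k)_{ji}$. Finally $\Pp_{x_k}Vx_j=\sum_{l<k}W_{lj}v_l$ for $j<k$, so $J_k$ has the matrix $p_{kk}N_k$ in this basis.
\end{proof}

As a check, the first example of \citet[Theorem~3.1]{yi} has $\Lambda=\diag(8,3)$, $G_{12}=-\frac45$ and $S=\diag(0,\log2)$. Formula \eqref{eq:N} gives $p_{22}N_2=\frac65-\frac{64}{15}\log2$, the eigenvalue found there.

The last lemma is Lemma~2.3 of \citet{yi}, written to include $\eta=\infty$, which is attention without a skip connection.

\begin{lemma}[Discrete layers]\label{lem:discrete}
For $\eta\in(0,\infty]$ put $\tau=1/\eta$, and let $\Psi_\eta$ send each $x_k$ to $(\tau x_k+h_k)/\|\tau x_k+h_k\|$. Its fixed points are the equilibria of \eqref{eq:csa} with $\tau+\alpha_k>0$ for all $k$, where $\alpha_k=p_{kk}\lambda_k$. Its derivative at such a point is block triangular, with diagonal blocks $I+J_k/(\tau+\alpha_k)$.
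\end{lemma}

\begin{proof}
A point is fixed exactly when each $\tau x_k+h_k$ is a positive multiple $(\tau+\alpha_k)x_k$ of $x_k$. Normalization has derivative $\Pp_{x_k}/(\tau+\alpha_k)$ there, and $\Pp_{x_k}\partial_{x_k}h_k=J_k+\alpha_kI$ on $x_k^\perp$.
\end{proof}

\section{The masked scores supply stability}\label{sec:masked}

The value matrix dictates the signs of the real parts of the outer eigenvalues. The inner eigenvalues of all tokens must then be made stable by one shared score matrix. Apart from a zero value eigenvalue, nothing obstructs this.

\begin{theorem}[What a given value matrix can hold]\label{thm:main}
Let $X$ be independent and let $V$ be any real matrix. Then $V$ can hold $X$ if and only if \eqref{eq:B} has a solution with all $\rho_{kj}>0$ such that
\begin{equation}\tag{O}\label{eq:O}
\lambda_1>\dots>\lambda_n,\qquad \lambda_n>\operatorname{Re}\nu\ \text{ for every eigenvalue $\nu$ of $V$ on }\R^d/E_n,\qquad \lambda_1\cdots\lambda_{n-1}\neq0 .
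\end{equation}
Given such a solution, let $\sigma_i=1$ if $\lambda_i\ge0$ and $\sigma_i=-1$ otherwise. For all large $\gamma$, each of the following choices holds $X$, with attention ratios $\rho_{kj}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item (Large masked scores.) $S_{ij}=\log\rho_{ij}$ for $j\le i$, and $S_{ij}=\gamma\sigma_i$ for $j>i$.
\item (Symmetric scores.) $S_{ij}=S_{ji}=\log\rho_{ij}-\sigma_i\gamma^{\,n+1-i}$ for $j\le i$. These scores can be realized with invertible $K=-Q$ if all $\lambda_i$ are positive, and with invertible $K=Q$ if all are negative.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Lemma~\ref{lem:balance} gives \eqref{eq:B}. The spectrum of $V$ on $\R^d/E_k$ consists of $\lambda_{k+1},\dots,\lambda_n$ and the spectrum on $\R^d/E_n$. Hence the first two conditions in \eqref{eq:O} say exactly that all outer eigenvalues have negative real part. If $\lambda_j=0$ for some $j<n$, then the last row of $W_{j+1}$ vanishes. By \eqref{eq:N}, the last row of $N_{j+1}$ is $(0,\dots,0,-\lambda_{j+1})$, so $N_{j+1}$ has the eigenvalue $-\lambda_{j+1}>0$, which is impossible at a sink.

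\emph{Sufficiency and (i).} The visible scores in (i) produce the ratios $\rho_{kj}$. So $X$ is an equilibrium for every $\gamma$, and its outer eigenvalues are stable. In $(\Phi_k)_{ji}$ the score $S_{ik}$ is always masked, $S_{ij}$ is masked exactly when $i<j$, and the other scores are visible. The two masked terms cancel when $i<j$. Therefore
\[
\Phi_k=-\gamma\,U\Sigma+\Phi_k^0,
\]
where $U$ is the upper triangular matrix of ones, $\Sigma=\diag(\sigma_1,\dots,\sigma_{k-1})$, and $\Phi_k^0$ does not depend on $\gamma$. It follows that
\begin{equation}\label{eq:limit}
\frac{N_k}{\gamma}\longrightarrow-T_k\Sigma\quad(\gamma\to\infty),\qquad T_k:=W_kD_kU .
\end{equation}
All factors of the limit are upper triangular. Its eigenvalues are thus its diagonal entries $-|\lambda_j|\rho_{kj}$, $j<k$, which are negative. So $N_2,\dots,N_n$ are all Hurwitz for large $\gamma$.

Part (ii) is proved in Appendix~\ref{app:sym}.
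\end{proof}

For a positive spectrum the feedback in (i) is easy to describe. A token that drifts towards $x_i$ raises its scores for all tokens after the $i$-th, itself included. It then attends less to $x_1,\dots,x_i$, and the pull towards them weakens.

\begin{corollary}[A simple positive spectrum excludes nothing]\label{cor:free}
Choose any independent $X$, any lower triangular stochastic matrix $(p_{kj})$ with $p_{kj}>0$ for $j\le k$, and any $\lambda_1>\dots>\lambda_d>0$. Some head whose value matrix has these eigenvalues holds $X$ with this attention map.
\end{corollary}

\begin{proof}
Define $V$ on $E_n$ by \eqref{eq:matrix}, and let it act on $E_n^\perp$ with eigenvalues $\lambda_{n+1},\dots,\lambda_d$. Then \eqref{eq:B} and \eqref{eq:O} hold.
\end{proof}

These are the value matrices of Conjecture~1 of \citet{kpr}. Within that class, every independent configuration is the limit of an open set of inputs for some head.

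\section{The shape law}\label{sec:shape}

Symmetry of $V$ ties its eigenvectors to the geometry of the tokens. Let $X$ be independent and write $X=FR$, where $F=[f_1\cdots f_n]$ has orthonormal columns and $R$ is upper triangular with positive diagonal. For $l<k$, write the orthogonal projection of $x_k$ onto $E_l$ as $\sum_{j\le l}\pi^l_{jk}x_j$. The numbers $\pi^l_{jk}$ are the least-squares regression coefficients of token $k$ on the first $l$ tokens. The two extreme values of $l$ give
\[
\pi^{k-1}_{jk}=-R_{kk}\,(R^{-1})_{jk},\qquad \pi^{j}_{jk}=R_{jk}/R_{jj}\qquad(j<k).
\]
We call $X$ \emph{sequentially obtuse} if $\pi^{k-1}_{jk}<0$ for all $j<k$, that is, if $R^{-1}$ is positive above the diagonal. We call it \emph{sequentially acute} if $\pi^j_{jk}>0$ for all $j<k$, that is, if $R$ is positive above the diagonal.

\begin{theorem}[Shape law]\label{thm:shape}
Let $X$ be independent.
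\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=1pt]
\item Some positive-definite $V$ can hold $X$ if and only if $X$ is sequentially obtuse.
\item Some negative-definite $V$ can hold $X$ if and only if $X$ is sequentially acute.
\item A given invertible symmetric $V$ can hold $X$ if and only if its $n$ largest eigenvalues $\lambda_1>\dots>\lambda_n$ are simple, $Vf_k=\lambda_kf_k$ for all $k$, and the numbers
\begin{equation}\label{eq:rho}
\rho_{kj}=-\lambda_k\sum_{l=j}^{k-1}\delta_l\,\pi^l_{jk}\quad(j<k),\qquad\text{where}\quad\delta_l=\frac1{\lambda_{l+1}}-\frac1{\lambda_l},
\end{equation}
are positive. They are then the attention ratios of every head $(A,V)$ that holds $X$.
\end{enumerate}
\end{theorem}

The necessity in (i) is a case of a constraint on all sinks, whatever their length and rank.

\begin{proposition}[A new direction must oppose the past]\label{prop:oppose}
Suppose that a head with positive-definite $V$ holds an arbitrary configuration $X$. If $x_k\notin E_{k-1}$, then the orthogonal projection of $x_k$ onto $E_{k-1}$ equals $-\sum_{j<k}r_jx_j$ for some $r_1,\dots,r_{k-1}>0$.
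\end{proposition}

\begin{proof}
The number $\lambda_k$ is the eigenvalue of $V$ on $E_k/E_{k-1}$, so it is positive and is an eigenvalue on $\R^d/E_j$ for every $j<k$. Stability of the outer eigenvalues of token $j$ gives $\lambda_j>\lambda_k$. Set $r_k=1$ and define $r_{k-1},\dots,r_1$ in turn by
\begin{equation}\label{eq:r}
\Big(\frac1{\lambda_k}-\frac1{\lambda_j}\Big)r_j=\sum_{j<l\le k}\frac{\rho_{lj}}{\lambda_l}\,r_l .
\end{equation}
All $r_j$ are positive. By \eqref{eq:B}, $V^{-1}x_l=\lambda_l^{-1}\sum_{j\le l}\rho_{lj}x_j$ for $l\le k$. So \eqref{eq:r} shows that $f=\sum_{j\le k}r_jx_j$ satisfies $V^{-1}f=f/\lambda_k$. The eigenvalues of $V$ on the invariant subspace $E_{k-1}$ all exceed $\lambda_k$, and $V$ is symmetric. Hence $f\perp E_{k-1}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
\emph{(iii)} If \eqref{eq:B} holds, the symmetric matrix $V$ preserves $E_k\cap E_{k-1}^\perp$, so $VF=F\Lambda$. Given this relation, \eqref{eq:matrix} is equivalent to
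\begin{equation}\label{eq:RM}
\Lambda RM=R\Lambda,\qquad\text{that is,}\qquad M=R^{-1}\Lambda^{-1}R\,\Lambda .
\end{equation}
Let $I_l$ be the diagonal projection onto the first $l$ coordinates. Then $\Lambda^{-1}=\lambda_n^{-1}I-\sum_{l<n}\delta_lI_l$. The matrix $R^{-1}I_lR$ represents the orthogonal projection onto $E_l$ in the basis $x_1,\dots,x_n$. For $j<k$, its $(j,k)$ entry is $\pi^l_{jk}$ if $j\le l<k$ and zero otherwise. So \eqref{eq:RM} is the same as \eqref{eq:rho}, and Theorem~\ref{thm:main} gives (iii).

\emph{(i)} Necessity is Proposition~\ref{prop:oppose}. Conversely, take $\lambda_1=1$ and $\delta_l=t^l$ with $t>0$, which defines $\lambda_1>\dots>\lambda_n>0$. For large $t$ the term $l=k-1$ dominates the sum in \eqref{eq:rho}, so every $\rho_{kj}$ is positive. Put $Vf_k=\lambda_kf_k$, let $V=\frac12\lambda_nI$ on $E_n^\perp$, and apply (iii).

\emph{(ii)} If a negative-definite $V$ can hold $X$, the $(j,k)$ entry of \eqref{eq:RM} gives
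\[
\Big(\frac{\lambda_k}{\lambda_j}-1\Big)R_{jk}=\sum_{j\le l<k}\rho_{kl}R_{jl}\qquad(j<k).
\]
Here $\lambda_k/\lambda_j>1$, because $0>\lambda_j>\lambda_k$. Since $R_{jj}>0$, induction on $k$ gives $R_{jk}>0$. Conversely, take $\lambda_n=-1$ and $\delta_l=t^{-l}$, which defines $0>\lambda_1>\dots>\lambda_n$. For large $t$ the term $l=j$ dominates in \eqref{eq:rho}, so every $\rho_{kj}$ is positive. Put $Vf_k=\lambda_kf_k$, let $V=-2I$ on $E_n^\perp$, and apply (iii).
\end{proof}

\begin{example}[Three vertices of a regular tetrahedron]\label{ex:tetra}
Let $n=d=3$ and $G_{ij}=-\frac13$ for $i\ne j$, and let $V=\diag(6,3,2)$ in the frame $F$. Then $\delta_1=\delta_2=\frac16$, $\pi^1_{12}=\pi^1_{13}=-\frac13$ and $\pi^2_{13}=\pi^2_{23}=-\frac12$. By \eqref{eq:rho}, the second and third rows of the attention map must be $\frac17(1,6)$ and $\frac1{26}(5,3,18)$. With $a=\log\frac{18}5$ and $c=\log6$, the scores of Theorem~\ref{thm:main}(i) give
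\[
N_2=\tfrac83+\tfrac23c-\gamma,\qquad
N_3=\begin{pmatrix}\frac72+\frac{17a+c}{18}-\frac53\gamma&-\frac32-\frac{5a+c}9-\frac32\gamma\\[3pt]
\frac{3a-c-1}6&\frac56+\frac c3-\frac12\gamma\end{pmatrix}.
\]
For $\gamma\ge3$ the lower left entry of $N_3$ is positive and the others are negative, so $N_3$ is Hurwitz. The configuration is therefore held exactly when $\gamma>\frac83+\frac23\log6\approx3.86$. At $\gamma=0$ the attention map is the same, but all three inner eigenvalues have positive real part.
\end{example}

\begin{remark}[Attention as regression]
For independent $X$, the numbers in \eqref{eq:r} are $r_j=-\pi^{k-1}_{jk}$. Keeping only the term $l=k$ gives $\rho_{kj}\le(1-\lambda_k/\lambda_j)\,|\pi^{k-1}_{jk}|$. With positive-definite values, the regression coefficients thus bound the attention ratios. The bound is approached in the construction for (i): there $\rho_{kj}\to|\pi^{k-1}_{jk}|$ as $t\to\infty$, and the attention average $\sum_jp_{kj}x_j$ tends to a multiple of the Gram--Schmidt vector $f_k$.
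\end{remark}

Sequential obtuseness allows some acute pairs, and it depends on the order of the tokens. For example, three tokens with $G_{12}=G_{23}=-\frac12$ are sequentially obtuse exactly when $-\frac12<G_{13}<\frac14$. Requiring it in every order gives a familiar condition.

\begin{corollary}[All orders]\label{cor:order}
An independent set of tokens can be held in each of its orders, by heads with positive-definite values, if and only if its pairwise inner products are negative. In that case the value eigenvalues can be any prescribed $\lambda_1>\dots>\lambda_d>0$.
\end{corollary}

\begin{proof}
Any two tokens can be listed first, and $\pi^1_{12}=G_{12}$; this gives necessity. Conversely, the Gram matrix of the first $l$ tokens is $I-Z$ with $Z$ entrywise nonnegative. It is positive definite, so the Perron root of $Z$ is below $1$, and $(I-Z)^{-1}=I+Z+Z^2+\cdots$. The normal equations give $(\pi^l_{jk})_{j\le l}=(I-Z)^{-1}(G_{jk})_{j\le l}$, a vector with negative entries. So \eqref{eq:rho} is positive for every decreasing positive spectrum.
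\end{proof}

At $V=I$ no independent configuration with $n\ge2$ can be held. Every sequentially obtuse one becomes available after an arbitrarily small perturbation, at a logarithmic cost in the scores.

\begin{corollary}[Values near the identity]\label{cor:identity}
Fix a sequentially obtuse $X$ with $n\ge2$. Among the heads that hold $X$ with $V$ symmetric and $\|V-I\|\le\eps$, the infimum of $\|A\|$ is $\Theta(\log(1/\eps))$ as $\eps\to0$.
\end{corollary}

\begin{proof}
For any such head, \eqref{eq:B} gives $\rho_{21}Vx_1=(\lambda_2I-V)x_2$, where $\lambda_2$ is an eigenvalue of $V$. Hence $e^{-2\|A\|}\le\rho_{21}\le2\eps/(1-\eps)$, which is the lower bound.

For the upper bound, fix positive $\delta_l$ such that all $c_{kj}=-\sum_{l=j}^{k-1}\delta_l\pi^l_{jk}$ are positive, scaled so that $\sum_l\delta_l\le\frac12$. Use $\lambda_1=1$ and the gaps $\eps\delta_l$, and let $V=(1-\eps)I$ on $E_n^\perp$. Then $\|V-I\|\le\eps$, condition \eqref{eq:O} holds, $\rho_{kj}=\eps\lambda_kc_{kj}$, and $W=I+O(\eps)$. Take the scores of Theorem~\ref{thm:main}(i) with $\gamma=C\log(1/\eps)$. Since $\Phi_k^0=O(\log(1/\eps))$, formula \eqref{eq:N} gives
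\[
\frac{N_k}{\eps\gamma}=-\diag(c_{k1},\dots,c_{k,k-1})\,U+O(\eps+1/C).
\]
This is Hurwitz for a large fixed $C$ and all small $\eps$. By \eqref{eq:AfromS}, $\|A\|=O(\log(1/\eps))$.
\end{proof}

\section{The attention map does not determine the spectrum}\label{sec:poles}

Large gains are unsuitable for discrete layers, where they overshoot. But an independent configuration has $\binom n2$ inner eigenvalues and exactly as many masked scores, which suggests that finer control is possible.

\begin{theorem}[Spectrum assignment]\label{thm:poles}
Let $X$ be an independent equilibrium with $\lambda_1\cdots\lambda_{n-1}\ne0$, and suppose that
\begin{equation}\label{eq:nondeg}
\rho_{i+2,i}\ne\rho_{i+2,i+1}\,\rho_{i+1,i},\qquad i=1,\dots,n-2 .
\end{equation}
Keep $V$ and the visible scores fixed, and vary the masked scores. Then the characteristic polynomials of $N_2,\dots,N_n$ range over a dense set of tuples of real monic polynomials of degrees $1,\dots,n-1$. In particular, under \eqref{eq:O}, $X$ can be made a hyperbolic equilibrium with any number of unstable directions from $0$ to $\binom n2$, without changing its attention map.
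\end{theorem}

We use two classical facts about a real $m\times m$ matrix $N$ and a vector $u\in\R^m$ \citep[Chapters~3 and~5]{sontag}. The pair is called \emph{controllable} if $\det[u,Nu,\dots,N^{m-1}u]\ne0$. By the Hautus lemma, this holds if and only if no complex left eigenvector of $N$ annihilates $u$. By the pole-shifting theorem, it implies that every real monic polynomial of degree $m$ is the characteristic polynomial of $N-u\theta^\T$ for some $\theta\in\R^m$.

\begin{proof}
Group the masked scores into the columns $\theta_k=(S_{ik})_{i<k}$. By \eqref{eq:N},
\[
N_k=\widehat N_k-u_k\theta_k^\T,\qquad u_k=W_kD_k\mathbf 1,
\]
where $\mathbf 1$ is the vector of ones and $\widehat N_k$ is an affine function of $\theta_2,\dots,\theta_{k-1}$. The controllability determinant $\Delta_k$ of $(\widehat N_k,u_k)$ is thus a polynomial in these earlier columns. Appendix~\ref{app:control} shows that \eqref{eq:nondeg} makes it a nonzero polynomial.

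Let $\chi_k$ be the characteristic polynomial of $N_k$. Since $\Delta_2=\lambda_1\rho_{21}\ne0$, $\chi_2$ is arbitrary. Suppose that the continuous map $(\theta_2,\dots,\theta_{k-1})\mapsto(\chi_2,\dots,\chi_{k-1})$ has dense image. Its restriction to the dense set $\{\Delta_k\ne0\}$ then has dense image too. At each point of that set we can choose $\theta_k$ to give any $\chi_k$, and this does not affect the earlier blocks. The density follows by induction. For the last statement, recall that the outer eigenvalues are stable under \eqref{eq:O}.
\end{proof}

\begin{corollary}[The law holds at every step size]\label{cor:steps}
If $X$ is sequentially obtuse, a single head with positive-definite values holds $X$ and makes it a hyperbolic attracting fixed point of $\Psi_\eta$ for every $\eta\in(0,\infty]$. Conversely, if $V$ is positive definite, every independent hyperbolic attracting fixed point of any $\Psi_\eta$ is sequentially obtuse.
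\end{corollary}

\begin{proof}
Fix positive gaps $\delta_l$ for which $c_{kj}=-\sum_{l=j}^{k-1}\delta_l\pi^l_{jk}>0$ for all $j<k$, and leave $\lambda_1>0$ free. Since $\rho_{kj}=\lambda_kc_{kj}$, condition \eqref{eq:nondeg} reads $c_{i+2,i}\ne\lambda_{i+1}c_{i+2,i+1}c_{i+1,i}$. This excludes only finitely many values of $\lambda_1$. Choose any other, and build $V$ as in Theorem~\ref{thm:shape}(i).

By Theorem~\ref{thm:poles} we can put the spectrum of each $N_k$ in the disc $|z+\lambda_k|<\lambda_k$. Every inner eigenvalue $z$ of $J_k$ then satisfies $|z+\alpha_k|<\alpha_k$. So does every outer one, because there $z+\alpha_k=p_{kk}\nu$ with $0<\nu<\lambda_k$. Thus $\operatorname{Re}z<0$, and the multipliers of Lemma~\ref{lem:discrete} obey
\[
\Big|1+\frac z{\tau+\alpha_k}\Big|\le\frac{\tau+|z+\alpha_k|}{\tau+\alpha_k}<1\qquad\text{for all }\tau\ge0 .
\]
Conversely, a multiplier of modulus below $1$ forces $\operatorname{Re}z<0$. A hyperbolic attracting fixed point is therefore held by the flow, and Theorem~\ref{thm:shape}(i) applies.
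\end{proof}

\section{More tokens than dimensions}\label{sec:long}

For $n\le d$ the sequentially obtuse configurations form an open set, which contains those with $G_{ij}=-1/n$ for $i\neq j$. How much longer can a freely placed sequence be? A head with symmetric values has about $\frac32d^2$ parameters and each token has $d-1$ coordinates, so a naive count allows about $\frac32d$ tokens. The true limit is $d+O(\sqrt d)$, because the freedom that supplies stability does not move the equilibrium.

\begin{theorem}[Few longer sequences can be held]\label{thm:null}
Let $d\ge4$ and $n\ge d+\sqrt{2d}+2$. The configurations of $n$ tokens that some symmetric $V$ can hold form a set of measure zero.
\end{theorem}

\begin{proof}
Put $m=\lceil\sqrt{2d}\,\rceil+2$. Then $m\le d+1$ and $m(m-3)/2>d-1$. A prefix of a sink is a sink, so we may assume $n=d+m$. We may also discard the null set on which $x_1,\dots,x_d$ are dependent. Let $\mathcal M$ be the set of remaining triples $(A,V,X)$ such that $V$ is symmetric and $(A,V)$ holds $X$. By the implicit function theorem, $\mathcal M$ is locally a smooth graph over $(A,V)$, so it is a manifold of dimension $d^2+d(d+1)/2$. We bound the rank of its projection to $X$.

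At a given triple, consider the matrices $Z$ with
\[
Zx_1\perp x_k\quad(k>d),\qquad Z(x_j-x_{j-1})\perp x_k\quad(2\le j\le d,\ k\ge j).
\]
For $k\le d$, the number $x_k^\T Zx_j$ is the same for all $j\le k$. For $k>d$ we have $x_k^\T Z=0$. So adding $Z$ to $A$ leaves the attention map at $X$ unchanged, and $X$ remains a sink when $Z$ is small. The vectors $x_1,x_2-x_1,\dots,x_d-x_{d-1}$ are a basis, so their images can be chosen independently. These matrices therefore form a space of dimension at least
\[
(d-m)_++\sum_{j=2}^d(j-1-m)_+=\tfrac12(d-m)(d-m+1).
\]
Rescaling $V$, which is nonzero, gives one more direction along which $X$ is constant. The rank of the projection is thus at most
\[
d^2+\tfrac12d(d+1)-\tfrac12(d-m)(d-m+1)-1=n(d-1)+(d-1)-\tfrac12m(m-3)<n(d-1).
\]
Every point of $\mathcal M$ is critical, and Sard's theorem shows that the image is null.
\end{proof}

The restriction comes from having to produce all attention weights from one matrix $A$. Position biases remove it. Replace $S_{kj}$ in \eqref{eq:csa} by $x_k^\T Ax_j+B_{kj}$, with arbitrary constants $B_{kj}$. We say that $X$ is in \emph{general position} if any $\min(n,d)$ of its tokens are independent.

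\begin{theorem}[The shape law at every length]\label{thm:bias}
Let $X$ be in general position, with $n$ arbitrary. Some head with position biases and positive-definite values holds $X$ if and only if the first $\min(n,d)$ tokens are sequentially obtuse. One can then take $A=-\gamma V$ with $\gamma>0$.
\end{theorem}

\begin{proof}
Biases multiply the ratios $\rho_{kj}$ by constants. Lemma~\ref{lem:balance}, formula \eqref{eq:J} and the outer eigenvalues therefore keep their form, and so Proposition~\ref{prop:oppose} still holds. This gives necessity.

\emph{Balance.} Build $V$ from the first $\min(n,d)$ tokens as in Theorem~\ref{thm:shape}(i), with $\delta_l=t^l$. For large $t$ this solves \eqref{eq:B} for those tokens. If $n>d$, let $\mathcal K$ be the open cone of positive combinations of $x_1,\dots,x_d$. It contains $f_d$, by sequential obtuseness. For $k>d$,
\[
\lambda_dV^{-1}x_k\longrightarrow\ip{x_k}{f_d}f_d\qquad(t\to\infty),
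\]
and $\ip{x_k}{f_d}\ne0$ by general position. So for large $t$ one of $\pm V^{-1}x_k$ lies in $\mathcal K$, and $\lambda_kV^{-1}x_k-x_k\in\mathcal K$ for some real $\lambda_k$ of large modulus. This vector stays in $\mathcal K$ after subtracting $\sum_{d<j<k}\rho_{kj}x_j$ with small $\rho_{kj}>0$. Hence \eqref{eq:B} has a positive solution for every $k$. Set $A=-\gamma V$ and $B_{kj}=\log\rho_{kj}-x_k^\T Ax_j$, so that $X$ is an equilibrium for every $\gamma$.

\emph{Stability.} The outer eigenvalues are negative for $k<d$ by the choice of $V$, and there are none for $k\ge d$. Fix $k$ and put $a_j=\Pp_{x_k}Vx_j$. Then $\phi_{kj}(v)=-\gamma\ip{v}{a_j-2a_k}$, and \eqref{eq:B} gives $\sum_{j<k}\rho_{kj}a_j=-a_k$. So \eqref{eq:J} becomes
\[
\frac{J_k}{p_{kk}}=\Pp_{x_k}(V-\lambda_kI)-\gamma\Big(\sum_{j<k}\rho_{kj}a_ja_j^\T+2a_ka_k^\T\Big).
\]
Since $VE_{k-1}=E_{k-1}$, the vectors $a_1,\dots,a_{k-1}$ span $x_k^\perp\cap E_k$. The matrix multiplying $-\gamma$ is positive definite on that space, so all inner eigenvalues are stable for large $\gamma$.
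\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{What is settled and what is not.} The model has one head, weights shared across depth, and no feed-forward block, and we make no claim about trained networks. The results are local: the basins are open, but we do not estimate their size, and we do not classify moving attractors. Without biases, the classification is complete for independent tokens. For dependent ones we have only Proposition~\ref{prop:oppose} and Theorem~\ref{thm:null}, and we do not know whether the term $\sqrt{2d}$ is sharp. Theorem~\ref{thm:main}(ii) realizes every sequentially acute shape with tied weights $K=Q$, and every sequentially obtuse shape with $K=-Q$. We have not determined which obtuse shapes can be held with $K=Q$ and positive-definite values; the pair in \citet{yi} is one of them.

\paragraph{Related work.} The causal model is that of \citet{kpr}. We follow \citet{yi} in certifying sinks through the diagonal blocks of a triangular Jacobian, and our outer eigenvalues generalize the transverse eigenvalues computed in Theorem~3.1 and Example~6.1 of that paper. \citet{nguyen} prove two-cluster behaviour under a block condition on the scores. They also find an off-axis limit for a second token when both value eigenvalues are negative, the planar situation of Theorem~\ref{thm:shape}(ii). For unmasked attention, \citet{altafini} sorts the equilibria of a given head into four classes, and leaves the stability of general clustered equilibria open.

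The ordered frame of eigenvectors in Theorem~\ref{thm:shape}(iii) recalls the generalized Hebbian algorithm of \citet{sanger}, which is also triangular. Choosing weights so that given patterns are at rest is the design problem of associative memory, and \eqref{eq:AfromS} is in the spirit of the projection rule of \citet{personnaz}. \citet{interpolation} steer inputs to targets in finite time, using depth-dependent weights and feed-forward layers, whereas our targets are attractors of one fixed head. \citet{huang} describe the query edits that preserve the attention distribution of a single readout. The linear control tools we use are classical \citep{sontag}, and the separation of scales in Appendix~\ref{app:sym} goes back to \citet{fisher}. What appears to be new is the use of the masked scores as simultaneous feedback gains for all tokens, and the classification that follows from it.

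\appendix

\section{Proof of Theorem~\ref{thm:main}(ii)}\label{app:sym}

Put $c_i=-\sigma_i\gamma^{n+1-i}$. The visible scores in row $i$ are $\log\rho_{ij}+c_i$, so they give the required ratios. Thus $X$ is an equilibrium with stable outer eigenvalues, and it remains to treat $N_k$. Write $m=k-1$.

We have $S_{ij}=c_{\max(i,j)}+O(1)$, so $(\Phi_k)_{ji}=c_{\max(i,j)}+O(|c_k|)$ by \eqref{eq:N}. As $\gamma\to\infty$, the ratio $(\Phi_k)_{ji}/c_i$ tends to $1$ if $j\le i$ and to $0$ otherwise. Hence
\[
N_k=T(\gamma)\diag(c_1,\dots,c_m),\qquad T(\gamma)\to T_k,
\]
where $T_k$ is the upper triangular matrix of \eqref{eq:limit}, with diagonal entries $t_j=\lambda_j\rho_{kj}\ne0$. Expand the characteristic polynomial in the principal minors of $T(\gamma)$:
\[
\det(zI-N_k)=\sum_{\mathcal I\subset\{1,\dots,m\}}(-1)^{|\mathcal I|}z^{m-|\mathcal I|}\det T(\gamma)_{\mathcal I}\prod_{i\in\mathcal I}c_i .
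\]
Fix $j$, substitute $z=c_j\zeta$, and divide by $c_j^m\prod_{i<j}(c_i/c_j)$. In the term indexed by $\mathcal I$, the numbers $c_i$ leave the factor
\[
\prod_{i<j,\ i\notin\mathcal I}\frac{c_j}{c_i}\ \prod_{i>j,\ i\in\mathcal I}\frac{c_i}{c_j}.
\]
This tends to zero unless $\mathcal I=\{1,\dots,j-1\}$ or $\mathcal I=\{1,\dots,j\}$. The rescaled polynomial therefore converges coefficientwise to $(-1)^{j-1}t_1\cdots t_{j-1}\,\zeta^{m-j}(\zeta-t_j)$. By Rouch\'e's theorem it has a root tending to $t_j$. So $N_k$ has an eigenvalue
\[
c_j\big(t_j+o(1)\big)=-\gamma^{n+1-j}\big(|\lambda_j|\rho_{kj}+o(1)\big).
\]
These $m$ eigenvalues have different orders of magnitude, so they exhaust the spectrum. Hence $N_k$ is Hurwitz for large $\gamma$.

Finally suppose that all $\sigma_i$ equal $\sigma$. Then $S_{ij}/\sqrt{|c_ic_j|}$ tends to $-\sigma$ for $i=j$ and to $0$ otherwise, so $-\sigma S$ is positive definite for large $\gamma$. Add to \eqref{eq:AfromS} the orthogonal projection onto $E_n^\perp$, multiplied by $-\sigma$. This does not change $S$, and it makes $-\sigma A$ positive definite. Take $Q=(-\sigma A)^{1/2}$ and $K=-\sigma Q$. \qed

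\section{Controllability in Theorem~\ref{thm:poles}}\label{app:control}

Fix $k$, and write $m=k-1$ and $T=T_k$. The last column of $U$ is $\mathbf 1$, so $u_k=Te_m$. Subtracting $u_k\theta_k^\T$ from $\widehat N_k$ changes each column of the controllability matrix by a combination of earlier columns. So $\Delta_k$ can be computed from $(N_k,u_k)$. Choose the masked scores $S_{ij}=\gamma\sigma_i$, now with arbitrary real $\sigma_i$. The limit \eqref{eq:limit} still holds, and controllability is an open condition that is unaffected by scaling. It therefore suffices to find a diagonal matrix $\Sigma$ for which $(T\Sigma,Te_m)$ is controllable.

\emph{Step 1: paths.} Let $H=T^{-1}=U^{-1}D_k^{-1}W_k^{-1}$. It is upper triangular with nonzero diagonal. Since $(W^{-1})_{ij}=\rho_{ji}/\lambda_j$ on the leading $m\times m$ block, for $i\le j$, and $U^{-1}$ subtracts from each row the next one,
\[
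H_{ij}=\frac1{\lambda_j}\Big(\frac{\rho_{ji}}{\rho_{ki}}-\frac{\rho_{j,i+1}}{\rho_{k,i+1}}\Big),\qquad i<j\le m .
\]
Suppose that these entries all vanish for some $i<m$. Then $\rho_{ji}/\rho_{j,i+1}$ takes the same value for $j=i+1,\dots,k$. Comparing $j=i+1$ with $j=i+2$ contradicts \eqref{eq:nondeg}. So from each $i<m$ there is an increasing path $i=j_0<\dots<j_r=m$ along which every $H_{j_{a-1}j_a}$ is nonzero.

\emph{Step 2: the Hautus test.} Put $\sigma_j=s_jH_{jj}$, with the $s_j$ real, distinct and nonzero. Let $y$ be a left eigenvector of $T\Sigma$ with eigenvalue $s$. Then $w=yT$ satisfies $w\Sigma=s\,wH$, and we need $w_m=yTe_m\ne0$.

Let $i$ be the first index with $w_i\ne0$, and scale so that $w_i=1$. There is nothing to prove if $i=m$. Otherwise, coordinate $i$ of the equation gives $s=s_i$, and the coordinates $j>i$ give
\[
w_j=z_j\sum_{i\le l<j}w_lH_{lj},\qquad z_j=\frac{s_i}{(s_j-s_i)H_{jj}} .
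\]
Solving this recursion yields
\[
w_m=\sum_{i=j_0<\dots<j_r=m}\ \prod_{a=1}^rH_{j_{a-1}j_a}\,z_{j_a}.
\]
Different paths contribute different monomials in $z_{i+1},\dots,z_m$, and by Step~1 at least one coefficient is nonzero. For fixed $s_i$, the variables $z_j$ range over an open set as $s_{i+1},\dots,s_m$ vary. Hence $w_m$ is a nonzero rational function of $s_1,\dots,s_m$. There is one such function for each $i<m$. At any admissible point where none of them vanishes, the pair $(T\Sigma,Te_m)$ is controllable. \qed

\end{document}
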